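# Limits of two variations of the Garrabrant-inductor

Claude

*Autonomous unpublished manuscript*

Jakobsen [2] added *r-traders* to the logical inductor of Garrabrant et al. [1]. These traders place exponentially many orders a day, and they force the market to give high prices to most of the theorems produced by any efficient sampler. This note determines how far that result can be improved if it is to hold, as stated, for all theories and deductive processes.

On day $n$, a sampled theorem has price at most $\delta$ with probability at most $(\delta/n)^{\omega(1)}$, uniformly for $\delta$ bounded away from 1 (Section 1). The main result is a matching example (Section 2). For any computable $c(n)\to\infty$, there is a market that no r-trader exploits in which this probability is at least $(\delta/n)^{c(n)}-2^{-n}$, for all $\delta$ at once, on infinitely many days. So "most" cannot be replaced by "all", and exponential time traders exploit a market that r-traders do not (Section 3). No complexity assumption is used.

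The example needs a complete theory, or, with a weaker bound, a theory with few completions. It also adds occasional theorems to the deductive process. Neither restriction can be dropped, and in particular there is no such example over Peano arithmetic (Section 4). Finally, Section 5 shows that over arithmetic the conjecture of [2] on automatically exercised options fails for every computable market that option-traders do not exploit.

I know of no earlier limit on what r-traders can force, and [2] remarks that limits on learning speed seem hard to prove. The closest result is the observation in [2, Section 2] that Garrabrant traders may have touched only $n^{\log n}$ stocks by day $n$. That argument does not apply here, since an r-trader can trade every sampled theorem. Instead we combine the budgets and fixed points of [1] with the block sensitivity argument of Nisan and Szegedy [5] and a finite injury argument in the style of Friedberg and Muchnik.

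## 1 What r-traders always achieve

We use the framework of [1]. Sentences are Boolean combinations of *primes* (in first-order logic, the atomic and the quantified sentences). They are written out in full, so a text of length $\ell$ mentions at most $\ell$ primes, each of length at most $\ell$. A *world* $W$ is a truth assignment to the primes, extended to all sentences. $PC(D)$ is the set of worlds that satisfy $D$.

Fix a consistent, computably enumerable set of sentences $\Gamma$, such as the consequences of a first-order theory. Its *completions* are the worlds in $PC(\Gamma)$, and its *theorems* are the sentences true in all completions. A *deductive process* for $\Gamma$ is a computable increasing sequence of finite sets $D_n$ with $PC(\bigcup_n D_n)=PC(\Gamma)$; we put $D_0=\emptyset$. By compactness, each theorem holds throughout $PC(D_n)$ for large $n$.

A *market* is a computable sequence of rational pricings $\mathbb P_n$ with values in $[0,1]$. Let $H_n$ be a trader's cash and shares after day $n$, with $H_0=0$. Its *plausible assessments* are the values $W(H_n)$ for $n\ge1$ and $W\in PC(D_n)$. It *exploits* the market if these are bounded below but not above.

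**Definition 1** (after [2])**.** An *r-trader* is an algorithm that on day $n$ is run for polynomial time on every seed $r\in\{0,1\}^{\le p(n)}$, where $p$ is a polynomial. Each run outputs a list of orders, and all the orders are executed. The size of an order is an expression, with shared subexpressions allowed, built with rationals, $+$, $\times$, $\max$ and $x\mapsto 1/\max(1,x)$ from

- prices on days up to $n$,
- the entries of $H_t$ for $t<n$, and
- the minimum and maximum of $W(H_t)$ over $PC(D_t)$ or over $PC(D_{t+1})$, for $t<n$.

An *r-inductor* over $\overline D$ is a market that no r-trader exploits.

Garrabrant traders and the restricted r-traders of [2] are special cases. A *sampler* is a polynomial time algorithm $A$ whose outputs are theorems. We write $\Phi_n=A(U_n)$, where $U_n$ is uniform on $\{0,1\}^n$.

**Theorem 1** (Theorem 2 of [2])**.** *For every r-inductor, sampler and $\epsilon>0$, we have $\Pr[\mathbb P_n(\Phi_n)\ge 1-\epsilon]\ge 1-\epsilon$ for large $n$.*

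The same hypotheses give much more.

**Theorem 2.** *For every r-inductor, sampler, $\epsilon>0$ and positive integer $c$, all large $n$ satisfy*
$$\Pr[\mathbb P_n(\Phi_n)\le\delta]\le(\delta/n)^c\qquad\text{for all }\delta\in[0,1-\epsilon].$$

The proof only uses seeds of length $n$. We first isolate the argument that [2] uses for Theorem 1.

**Lemma 3.** *Let $\overline{\mathbb P}$ be an r-inductor and $\epsilon>0$. Suppose an r-trader reads only prices and does nothing but buy theorems at prices at most $1-\epsilon$. If its daily spending is bounded, then the total number of shares it buys is finite.*

*Proof.* Say it buys $s_n$ shares on day $n$, at cost at most $C$. Define a second trader by scaling the orders of day $n$ by $\theta_n=\min(1,\max(0,L_{n-1}+2))$, where $L_n$ is the second trader's lowest plausible assessment on day $n$. Then $L_n\ge L_{n-1}-C\theta_n$, so $L_n\ge-2-C$ for all $n$.

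In a completion each share earns at least $\epsilon$. As the market is not exploited, $\sum\theta_ns_n<\infty$. Hence after some day the second trader spends at most 1 in total. The finitely many theorems bought up to that day eventually hold throughout $PC(D_n)$. From then on $L_n\ge-1$ and $\theta_{n+1}=1$, so $\sum s_n<\infty$. □

Let $u_\epsilon(p)$ be 1 for $p\le1-\epsilon$, 0 for $p\ge1-\epsilon/2$, and linear in between.

*Proof of Theorem 2.* We may take $\epsilon\in(0,1)$ rational. Write $p_r=\mathbb P_n(A(r))$, and let $q_n$ be the density of $G=\{r\in\{0,1\}^n: p_r\le1-\epsilon/2\}$.

By Naor and Naor [4], we can compute in polynomial time a multiset $S\subseteq\{0,1\}^n$ on which every nontrivial character has mean at most $n^{-c}$ in absolute value. Consider the trader that on seed $r$ buys, for each $s\in S$,
$$2^{-n}\,\frac{u_{\epsilon/2}(p_{r\oplus s})}{\max\big(1,\sum_{s'\in S}u_{\epsilon/2}(p_{r\oplus s'})\big)}$$
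shares of $A(r\oplus s)$. Let $f(r)=\Pr_{s\in S}[r\oplus s\in G]$. The trader buys at most one share a day and at least $\Pr_r[f(r)>0]$ shares. By Lemma 3, $\Pr[f>0]\to0$.

We have $\mathbb Ef=q_n$, and Parseval's identity gives $\mathbb Ef^2\le q_n^2+n^{-2c}q_n$. By Cauchy–Schwarz, $\Pr[f>0]\ge q_n/(q_n+n^{-2c})$. Hence $q_n<n^{-2c}$ for large $n$.

Now put $z_r=2^n/\max(1,2^np_r)$ and
$$m_{n,j}=n^c\,2^{-n}\sum_r u_\epsilon(p_r)\,z_r^{\,j}.$$
We claim that $m_{n,j}\to0$ for each $j$. For $j=0$ this follows from $m_{n,0}\le n^cq_n$. Given the claim for $j$, consider the trader that buys $n^c2^{-n}u_\epsilon(p_r)z_r^{\,j+1}$ shares of $A(r)$. Since $p_rz_r\le1$, it spends at most $m_{n,j}$ on day $n$. It buys $m_{n,j+1}$ shares, so Lemma 3 gives the claim for $j+1$.

Take $n$ so large that $m_{n,c}<1$ and $2^{-n}\le1-\epsilon$. A seed with $p_r\le2^{-n}$ would contribute at least 1 to $m_{n,c}$, so $z_r=1/p_r$ for all $r$. Thus $n^c\Pr[p_r\le\delta]\le\delta^c m_{n,c}\le\delta^c$ for all $\delta\le1-\epsilon$. □

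## 2 A matching example

**Definition 2.** A computable nondecreasing function $K$ *bounds the completions* of $\Gamma$ if, for each $\ell$, the completions induce at most $K(\ell)$ assignments on the primes of length at most $\ell$. For a complete theory we can take $K=1$.

**Theorem 4.** *Let $K$ bound the completions of $\Gamma$, and let $\overline B$ be a deductive process for $\Gamma$. Let $X_1,X_2,\dots$ be a computable sequence of pairwise disjoint finite sets of prime theorems, such that $|X_n|\le2^n$ and no member of $X_n$ occurs in a sentence of $B_n$. Let $c(n)\to\infty$ be a computable sequence of positive integers.*

*Then there are a deductive process $\overline D$ for $\Gamma$ with $D_n\supseteq B_n$, and an r-inductor $\overline{\mathbb P}$ over $\overline D$, such that infinitely many $n$ satisfy*
$$\#\{\phi\in X_n:\mathbb P_n(\phi)\le\delta\}\ \ge\ \left\lfloor |X_n|\left(\frac{\delta}{n\,K(n^{c(n)})}\right)^{c(n)}\right\rfloor\qquad\text{for all }\delta\in(0,1].$$

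Our *standard example* is Presburger arithmetic, with $B_n$ the set of theorems that have proofs of length at most $n$. The sampler $A(r)$ outputs
$$\text{“}r_1+\dots+r_n=r_1+\dots+r_n\text{”},$$
with the bits of $r$ written as the constants 0 and 1, and $X_n=A(\{0,1\}^n)$. Here $K=1$, so Theorem 4 says that the constant $c$ in Theorem 2 cannot be replaced by any computable function tending to infinity.

The idea is that a trader must size its bets without knowing how many theorems are mispriced. Each seed sees few prices, so the trader's wealth is a low-degree polynomial in the set of mispriced theorems. Either some such set breaks the trader's budget, or the polynomial is bounded. In the second case there is a large set on which it gains almost nothing.

**Lemma 5** (cf. [5])**.** *Let $f(E)$, for $E\subseteq Y$, be a polynomial of degree at most $d\geq 1$ in the indicator bits of $E$, with values in $[0,M]$, where $M>0$. If $E_1,\dots,E_h$ are disjoint and $f(E_t)>f(\emptyset)+\eta$ for each $t$, where $\eta>0$, then $h<d^2M/\eta$.*

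*Proof.* Let $g(x)$ be the expectation of $f$ on a random union that includes each $E_t$ independently with probability $x$. This is a polynomial of degree at most $d$ that maps $[0,1]$ into $[0,M]$. A. A. Markov's inequality for such polynomials gives $|g'|\le d^2M$ on $[0,1]$. On the other hand, if $h\geq1$ then $g'(0)=\sum_t(f(E_t)-f(\emptyset))>h\eta$. □

**Lemma 6** (cf. [1, Section 5.1])**.** *Let $\Omega$ be finite and nonempty, and let $\gamma\in(0,1)$ be rational. Let $G(\pi,\omega)\ge0$ be continuous in the distribution $\pi$ on $\Omega$, with $\sum_\omega\pi(\omega)G(\pi,\omega)\le F$ for all $\pi$. Then some rational $\pi$ satisfies $\pi(\omega)\ge\gamma/|\Omega|$ and $G(\pi,\omega)<F/(1-\gamma)+\gamma$ for all $\omega$.*

*Proof.* For a distribution $\rho$, put $\pi_\rho(\omega)=(1-\gamma)\rho(\omega)+\gamma/|\Omega|$. By Kakutani's fixed point theorem, some $\rho$ is supported on the maximizers of $G(\pi_\rho,\cdot)$. For this $\rho$ we have $(1-\gamma)\max_\omega G(\pi_\rho,\omega)\le F$. Now take a nearby rational $\rho$. □

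*Proof of Theorem 4.*

**Accounts.** List the triples (program, polynomial $p$, positive integer $b$) so that each occurs infinitely often. *Account* $i$ runs the program of the $i$th triple on all seeds of length at most $p(n)$, for at most $(n+1)^i$ steps per seed. Unfinished or malformed outputs count as empty. Its *wealth* is $V_n^i(W)=b+W(H_n)$. It is *solvent* as long as $V^i_t(W)\ge1$ for all days $t$ so far and all $W\in PC(D_t)$.

Any r-trader whose plausible assessments are bounded below is run by some account that is solvent forever. So it suffices to bound the wealth of each such account.

**Stages.** We keep a counter $k$, initially 1, and a *firm*, initially empty. The firm consists of solvent accounts $i\le k$ with rational weights $\lambda_i>0$. An account leaves it on becoming insolvent. The firm's *value* $F$ is the maximum of $\sum_i\lambda_iV^i(W)$ over the currently plausible worlds. Stage $s=1,2,\dots$ has three steps.

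1. Admit every solvent account $i\le k$ that is not in the firm, with weights so small that $F$ grows by at most $2^{-s}$.
2. Choose a future *special day* $n$ such that no member of $X_n$ occurs in a theorem added on an earlier special day, and
$$c(n)\ge10k^2,\qquad n^{2k+7}\ge216k^3(n+1)^{2k+6}.\tag{1}$$
All large $n$ qualify.
3. Run *ordinary days* up to day $n-1$, and then the special day. The special day ends in *success* or in the *failure* of a firm account $i$. After a success, $k$ increases by one. After a failure, account $i$ is insolvent, and we remove all accounts numbered $i$ or higher from the firm.

We will ensure that each day $n$ changes the value from $F$ to at most
$$F/(1-\gamma)+2\gamma,\qquad\text{where }\gamma=(n+1)^{-2}.\tag{2}$$
Since $\prod_{n\ge1}(1-(n+1)^{-2})=1/2$ and $\sum_{n\geq1} 2(n+1)^{-2}<2$, induction gives $F\le2(1+2)=6$ at all times.

This implies that the market is an r-inductor. An account can fail only once, so there are infinitely many successes and $k\to\infty$. If account $i$ is solvent forever, it is removed only when a lower-numbered account fails, hence at most $i-1$ times. It therefore ends up in the firm with a fixed weight, and from then on its wealth is at most $6/\lambda_i$.

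**Clearing the market.** On day $n$, put $D^-=D_{n-1}\cup B_n$ and $\ell=(n+1)^k$. Let $Q$ be the set of primes of length at most $\ell$. The wealth of a firm account, up to and including this day, depends on a world only through its restriction to $Q$.

A *mixture* $\pi$ is a finite list of worlds in $PC(D^-)$, possibly with repetitions, with nonnegative weights summing to 1. We only use worlds in which finitely many primes are true. A mixture prices each sentence at the total weight of the entries that satisfy it.

Let $V^i(\pi,\omega)$ be the wealth that account $i$ would have in $\omega$ after trading at these prices, if $D_n$ were $D^-$. It is continuous in the weights. Every trade has mean value zero under $\pi$, so
$$\sum_\omega\pi(\omega)V^i(\pi,\omega)=\sum_\omega\pi(\omega)V^i_{n-1}(\omega).\tag{3}$$
Say that $i$ *survives* $\pi$ if $V^i(\pi,\omega)\ge1$ for every entry $\omega$.

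Given a finite nonempty $\Omega\subseteq PC(D^-)$, let $\theta_i(\pi)$ be $\min_{\omega\in\Omega}V^i(\pi,\omega)$ clipped to $[0,1]$. Put $G(\pi,\omega)=\sum_i\lambda_i\theta_i(\pi)V^i(\pi,\omega)$, summing over the firm. Then $G\ge0$, and by (3) its mean under $\pi$ is at most $F$. By Lemma 6, a search finds a rational mixture $\pi_\Omega$ on $\Omega$, with all weights at least $\gamma/|\Omega|$, such that
$$\sum_{i\text{ survives }\pi_\Omega}\lambda_iV^i(\pi_\Omega,\omega)\le F/(1-\gamma)+\gamma\qquad\text{for all }\omega\in\Omega.\tag{4}$$

On an ordinary day we put $D_n=D^-$. We let $\Omega$ contain one world for each assignment to $Q$ that occurs in $PC(D^-)$, and we use the prices of $\pi_\Omega$. The accounts that stay solvent are those that survive, so (4) gives (2).

**The worlds on a special day.** Write $K$ for $K(\ell)$. We choose $\Omega\subseteq PC(D^-)$, of size $N\le K+2k\le3kK$, such that

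- (i) every completion agrees on $Q$ with a member of $\Omega$, and
- (ii) for each firm account, the minimum and maximum of $V^i_{n-1}$ over $PC(D^-)$ are attained in $\Omega$.

For (i), enumerate $\Gamma$ until the sentences found, together with $D^-$, allow at most $K$ assignments to $Q$. This happens by compactness. Take one world for each of these assignments. For (ii), add at most $2k$ more worlds.

Below we enlarge $\pi_\Omega$ to a final mixture $\pi$ whose list still contains $\Omega$. The prices of the day are those of $\pi$. We put $D_n=D^-\cup\{\chi\}$, where $\chi$ says that the primes in $Q$ have the same truth values as in some entry of $\pi$.

By (i), $\chi$ is a theorem, so $\overline D$ will be a deductive process for $\Gamma$. By (ii), the minima and maxima that firm accounts read on this day are the same for $D_n$ as for $D^-$, whatever $\pi$ is. So $V^i(\pi,\cdot)$ is their actual wealth. Finally, $PC(D_n)$ and the entries of $\pi$ induce the same assignments to $Q$. Hence a firm account stays solvent exactly when it survives $\pi$.

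**The rounds of a special day.** Let $J=\lceil\log_2n\rceil$, $\delta_j=2^{-2^j}$ and $\eta=\gamma/(kn)$. Define the integers
$$M_j=\frac{6N}{\gamma\delta_j^2},\qquad h_j=\frac{4nN\ell^2M_j}{\eta}.$$
Starting from $\pi=\pi_\Omega$, we perform rounds $j=0,\dots,J$. There are at most $n$ of them.

For $E\subseteq X_n$, let $\omega^E$ be $\omega$ with the primes in $E$ made false. If $\omega$ satisfies $D^-$ then so does $\omega^E$, since no member of $X_n$ occurs in $D^-$. In round $j$, let $\pi[E]$ be obtained by splitting each entry $\omega$ of $\pi$ into two children: $\omega$, with a fraction $\delta_j$ of its weight, and $\omega^E$, with the rest. Under $\pi[E]$ every member of $E$ has price at most $\delta_j$, and no prime has a higher price than under $\pi$.

The round starts with $Y=X_n$ and treats the firm accounts $i$ in increasing order.

- (a) If there is an $E\subseteq Y$ such that $i$ does not survive $\pi[E]$, the day ends in the failure of $i$, with final mixture $\pi[E]$.
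- (b) Otherwise, replace $Y$ by a subset $Y'$ of size at least $\lfloor|Y|/h_j\rfloor$ such that
$$\lambda_iV^i(\pi[E],\omega')\le\lambda_iV^i(\pi,\omega)+\eta\tag{5}$$
for all $E\subseteq Y'$, all entries $\omega$ of $\pi$, and both children $\omega'$ of $\omega$.

If no account fails, the round ends by replacing $\pi$ with $\pi[Y]$. If all rounds end this way, the day is a success.

**Why (b) is possible.** Fix an entry $\omega$ and a choice of first or second child, and let $f(E)$ be the left side of (5). Then $f(\emptyset)=\lambda_iV^i(\pi,\omega)$.

The price of a sentence under $\pi[E]$, and its truth value in the child, depend only on which of its primes lie in $E$. The output of one seed mentions at most $\ell$ primes, and its inputs other than the current prices do not depend on $E$. So the contribution of that seed to $f$ depends on at most $\ell$ bits of $E$. The same holds for each stock that the account already owns. Hence $f$ is a polynomial of degree at most $\ell$.

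Every entry of $\pi[E]$ has weight at least $(\gamma/N)\prod_{t\le j}\delta_t\ge\gamma\delta_j^2/N$. Since (a) does not apply, the account has positive wealth in every entry of $\pi[E]$, for every $E\subseteq Y$. By (3), $\lambda_i$ times its mean wealth is at most $F\le6$. So $0\le f(E)\le M_j$ for all $E\subseteq Y$.

Split $Y$ into $h_j$ disjoint blocks, each of size at least $\lfloor|Y|/h_j\rfloor$. By Lemma 5, fewer than $\ell^2M_j/\eta$ blocks contain a set $E$ with $f(E)>f(\emptyset)+\eta$. There are $2^{j+1}N\le4nN$ functions $f$, so fewer than $h_j$ blocks are excluded in all. Take $Y'$ to be a remaining block.

**The value after a special day.** Consider an account that remains in the firm. It reached case (b) in every round that was begun, and the set used to update the mixture in that round lies inside its $Y'$. So it survives the final mixture, and (5) applies to it in each of these rounds. It also survived $\pi_\Omega[\emptyset]$ in round 0, so it is counted in (4). The new value is therefore at most $F/(1-\gamma)+\gamma+kn\eta$, which is (2).

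All searches terminate and all numbers are rational, so $\overline D$ and $\overline{\mathbb P}$ are computable.

**Counting.** On a successful day, for each $j$, at least $\lfloor|X_n|/h_j^k\rfloor$ members of $X_n$ have price at most $\delta_j$. By (1),
$$h_j=\frac{24kn^2N^2\ell^2}{\gamma^2\delta_j^2}\le\frac{216k^3(n+1)^{2k+6}K^2}{\delta_j^2}\le\frac{n^{2k+7}K^2}{\delta_j^2}.$$
For $\delta<2^{-n}$ the claimed bound is zero. Otherwise $\delta_J\le\delta$, and we take the least $j$ with $\delta_j\le\delta$. Then $\delta_j\ge\delta^2/2$, so $h_j\le(nK/\delta)^{2k+8}$ and
$$h_j^k\le(nK/\delta)^{10k^2}\le(nK/\delta)^{c(n)}.$$
Since $K=K((n+1)^k)\le K(n^{c(n)})$, the theorem follows. □

## 3 Consequences

Call $\nu$ *negligible* if $n^a\nu(n)\to0$ for every $a$.

**Corollary 7.** *Each of the following holds on infinitely many days, for a suitable deductive process and r-inductor.*

1. *In the standard example, for any computable negligible $\nu:\mathbb N\to\mathbb Q_{>0}$, we have $\Pr[\mathbb P_n(\Phi_n)\le1/n]\ge\nu(n)$.*
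2. *In the standard example, for any computable $h:\mathbb N\to\mathbb N$ with $h(n)=o(n)$, some member of $X_n$ has price at most $2^{-h(n)}$.*
3. *In the setting of Theorem 4, if $|X_n|=2^n$ and $\log K(\ell)\le\ell^{o(1)}$, then at least $\lfloor2^{n-\sqrt n}\rfloor$ members of $X_n$ have price at most $1/n$.*

*Proof.* For $n\ge2$, let $c(n)$ be the largest positive integer $c$ such that, respectively,
$$n^{-2c}\ge\nu(n)+2^{-n},\qquad(n2^{h(n)})^c\le2^n,\qquad(n^2K(n^c))^c\le2^{\sqrt n}.$$
Put $c(n)=1$ if there is no such $c$ or if $n=1$. In each case $c(n)\to\infty$, and Theorem 4 applies. □

Parts 1 and 2 are optimal. By Theorem 2, the probability in part 1 is always negligible, and the lowest price of a sampled theorem is always $2^{-o(n)}$.

Part 1 also limits Theorem 3 of [2], which concerns restricted r-traders and sentences of length at most $n$. For a small rational $\alpha>0$, let $X_n$ consist of the sentences $A(r)$ in which $r$ is $\lfloor\alpha n\rfloor$ free bits followed by $n$ in binary. Let $B_n$ use proofs of length at most $\alpha n$. For large $n$ these sentences have length at most $n$, and the uniform distribution on them has an efficiently computable density. The same proof applies, with $1/|X_n|$ in place of $2^{-n}$.

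To compare with exponential time traders we need the waiting argument of [1]. A *bet* for day $n$ consists of trades, on days $n$ and $n+1$, in finitely many provable or refutable sentences. In Section 5 it may also include options on these sentences that expire on day $n+1$. The sizes of the trades are expressions in prices only. The bet has a *stake* $a_n\in[0,1]$, which is an expression in the prices up to day $n$.

**Lemma 8.** *Suppose there are $C,\epsilon>0$ such that the $n$th bet is never assessed below $-Ca_n$ and has final value at least $\epsilon a_n$. Suppose also that $\sum a_n=\infty$. If the bets and stakes can be written down in polynomial (respectively exponential) time, then a polynomial (respectively exponential) time trader that reads only prices exploits the market.*

*Proof.* For $t=1,2,\dots$ we can search for a day after $t+1$ by which $\overline D$ has decided all sentences in bet $t$. Running this search for $n$ steps gives a nondecreasing $g(n)\to\infty$ such that bets $1,\dots,g(n)$ have reached their final values by day $n$. Scale bet $n$ by
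$$\theta_n=1-\sum_{g(n)<t<n}\theta_ta_t.$$
By induction, $\theta_n\in[0,1]$ and $\sum_{g(n)<t\le n}\theta_ta_t\le1$. So every assessment on day $n$ is at least $\epsilon\sum_{t\le g(n)}\theta_ta_t-C$. This tends to infinity, since otherwise $\theta_n\to1$ and $\sum a_n<\infty$. □

**Corollary 9.** *For some deductive process for Presburger arithmetic, there is an r-inductor that is exploited by an exponential time Garrabrant trader. That trader only buys sentences of length $O(n)$ on day $n$.*

*Proof.* Use the market of Corollary 7(1), and put $u_\phi=u_{1/2}(\mathbb P_n(\phi))$ for $\phi\in X_n$. The $n$th bet buys $u_\phi/\max(1,\sum_\psi u_\psi)$ shares of each $\phi$, and its stake is $\min(1,\sum_\psi u_\psi)$. The stake equals 1 infinitely often. Apply Lemma 8 with $C=1$ and $\epsilon=1/4$. □

The construction also says something about the unmodified process $\overline B$. We may let accounts read the minima and maxima of their earlier holdings relative to $\overline B$ as well. These do not depend on the choices made on the current day, so the proof of Theorem 4 is unchanged. An r-trader over $\overline B$ whose assessments are bounded below is also bounded below over $\overline D$, so its worth in the completions is bounded above. Thus, even with ordinary proof search, no r-trader with bounded risk makes an unbounded *actual* profit from our market.

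## 4 The restrictions are needed

Exploitation only requires a trader to be rich in some plausible world. If many worlds are plausible, a trader can use them to single out one mispriced theorem. The next proof uses seeds of length $n^4$, as allowed by Definition 1 and footnote 2 of [2].

**Proposition 10.** *Let $\overline{\mathbb P}$ be an r-inductor over $\overline D$. Suppose we can list in polynomial time $n$ sentences that, for large $n$, take all $2^n$ patterns of truth values in $PC(D_n)$. Then $\min_{|r|=n}\mathbb P_n(A(r))\to1$ for every sampler $A$.*

*Proof.* Let $\psi_s$ be the conjunction saying that the first $|s|$ listed sentences have pattern $s$. The $2^n$ combinations $1-\psi_\emptyset$ and $\psi_s-\psi_{s0}-\psi_{s1}$, for $|s|<n$, are worth 0 in every world. If one of them has price $g$, selling $8^ng$ copies earns $8^ng^2$ without risk. Hence $8^n\sum g^2\to0$. By Cauchy–Schwarz and telescoping,
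$$Z:=\sum_{|r|=n}\mathbb P_n(\psi_r)=1+o(2^{-n}).$$

Fix a rational $\epsilon>0$. Put $u_r=u_\epsilon(\mathbb P_n(A(r)))$, $a_n=\sum_r\mathbb P_n(\psi_r)u_r$ and $m=n^3$. On seed $(r_1,\dots,r_m)$, buy
$$u_{r_j}\prod_{t<j}(1-u_{r_t})\prod_{t\le m}\mathbb P_n(\psi_{r_t})$$
shares of $A(r_j)$ for each $j$. The daily total is $Z^m-(Z-a_n)^m$, which is bounded, so it tends to 0 by Lemma 3. Thus $(Z-a_n)^m\to1$, and $n^3a_n\to0$.

Finally, consider the trader that buys $nu_r$ shares of each $\psi_r$. Its total spending $\sum na_n$ is finite. On a late day with $u_r=1$ for some $r$, it is worth at least $n-O(1)$ in a plausible world that satisfies $\psi_r$. So there are only finitely many such days. □

This shows that three features of Theorem 4 and Corollary 7 are necessary.

- The process $\overline B$ must be enlarged. In the standard example, any $n$ members of $X_n$ take all patterns in $PC(B_n)$.
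- The theory cannot be Peano arithmetic. By Mostowski [3], there is a formula $\beta$ such that every pattern of truth values for $\beta(1),\dots,\beta(n)$ is consistent with it.
- The exponent $o(1)$ in Corollary 7(3) cannot be replaced by a positive constant. For an integer $a$, add to Presburger arithmetic unconstrained primes $\beta_j$ of length about $j^a$, to be used only in Boolean combinations. Then $\log K(\ell)=O(\ell^{1/a})$, and Proposition 10 applies to every deductive process.

## 5 Option traders

In [2, Section 4], a call $(\phi,m,x)$ is exercised automatically after day $m$ if $\mathbb P_m(\phi)>x$. Its holder then pays $x$ and receives a share of $\phi$. Option-traders are Garrabrant traders that may also read option prices and trade options.

Conjecture 4 of [2] concerns efficiently computable sequences of calls. It says that weighted averages of the difference between the price of the call and $\max(\mathbb P_m(\phi)-x,0)$ have 0 as a limit point. The liar sentences that [1] uses in its discussion of self-trust refute this. We assume only that the prices and plausible values of unexpired calls lie in $[-1,1]$.

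**Theorem 11.** *Suppose $\Gamma$ represents computable functions and no option-trader exploits the computable market $\overline{\mathbb P}$. For each rational $x\in(0,1)$ there is an efficiently computable sequence $\overline\phi$ such that $\mathbb P_{n+1}(\phi_n)\to x$, while the day $n$ price of the call $(\phi_n,n+1,x)$ tends to $-x(1-x)$.*

So the averages in the conjecture tend to $-x(1-x)$. If option prices are required to be nonnegative, no such market exists.

*Proof.* By the diagonal lemma, choose $\phi_n$ provably equivalent to "$\mathbb P_{n+1}(\phi_n)\le x$". Put $p_n=\mathbb P_{n+1}(\phi_n)$. Then $\phi_n$ is provable if $p_n\le x$ and refutable otherwise.

Buying $\phi_n$ on day $n+1$ earns at least $\epsilon$ per share if $p_n\le x-\epsilon$, and selling it does so if $p_n\ge x+\epsilon$. Apply Lemma 8 with a stake that rises linearly from 0 to 1 as the gap goes from $\epsilon$ to $2\epsilon$. As $\epsilon$ is an arbitrary positive rational, $p_n\to x$.

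Let $C_n$ be the price of the call on day $n$, and let $e\in\{0,1\}$ indicate that it is exercised. The truth value of $\phi_n$ is $1-e$. So buying one call on day $n$ and selling $x$ shares on day $n+1$ has final value
$$-C_n-xe+x\big(p_n-(1-e)\big)=-C_n-x(1-x)+o(1),$$
and it is never assessed outside $[-3,3]$.

Suppose $C_n+x(1-x)\le-3\epsilon$ infinitely often. On all late days, place this bet scaled by a stake that rises from 0 to 1 as $C_n+x(1-x)$ falls from $-2\epsilon$ to $-3\epsilon$. By Lemma 8 the market is exploited. The opposite bet rules out $C_n+x(1-x)\ge3\epsilon$ infinitely often. □

With negative prices allowed, the theorem is not vacuous. Treat "this option is exercised" as a new prime, left free until the option expires and then fixed. Each option is then a linear combination of sentences, and can be priced and assessed as one. The ordinary days of Section 2 only need the set of plausible worlds to be nonempty, shrinking and computable from the past. Running only ordinary days, with a new stage and a larger $k$ each day, gives a market that no option-trader exploits.

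Theorem 11 says nothing against options that are settled in cash.

## 6 Open problems

The market of Theorem 4 is only shown to err on its special days. Can an r-inductor price some output of a fixed sampler below $1/2$ on every late day?

There is a gap between theories with few completions and theories with efficiently listable independent sentences. For exactly which theories does every r-inductor, over every deductive process, learn all sampled theorems?

Corollary 7(1) carries over to restricted r-traders, but the proof of Theorem 2 uses a sampler. Does Theorem 2 hold over every theory for restricted r-traders, limited to sentences of length at most $n$, when only the density is efficiently computable?
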